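# The Cost of Confining Privacy Noise to Few Coordinates in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Privacy noise spreads benign updates apart, and malicious clients hide in the spread. AByzDPFL responds by perturbing only $k$ of the $d$ coordinates and discarding the rest. We ask how accurate an update with so few noisy coordinates can be. Its *noise dimension* is the expected number of coordinates on which two benign clients with equal data disagree. We allow a fresh public seed and measure privacy jointly with it. Let $C$ be the clipping norm, and let $\sigma$ be the Gaussian noise scale that gives $(2,\rho)$-Rényi privacy against zeroing one record. When $\rho\ll k/d\ll1$ and $\sigma^2d^2/k\ll C^2$, the least worst-case mean squared error at noise dimension $k$ is
$$(1+o(1))\,\frac{\sigma^2d^2}{6k}.$$
The lower bound holds for every mechanism. A discrete Gaussian on a coarse shifted grid attains it, improving on the known method of adding noise and then rounding by a factor of order $d/k$. In the same regime, take a fixed number of clients with equal data and a nonempty malicious minority. The median of our updates has bias $O(\sigma\sqrt k)$ under every attack, while every seedless one-round protocol with comparable error admits an attack with bias $\Omega(\sigma\sqrt d)$.

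**Keywords** federated learning, differential privacy, Byzantine robustness, noise dimension, lower bounds

## 1 Introduction

In federated learning, clients train a common model by sending updates to a server. Differential privacy (DP) protects their records from the server, and robust aggregation protects the model from malicious clients. The two interfere: Gaussian noise of scale $\sigma$ places benign updates about $\sigma\sqrt{2d}$ apart, which leaves room for undetected manipulation [2].

AByzDPFL [1] narrows this room. Each client privately selects $k$ coordinates by their Fisher scores, updates them with noise, and leaves the others unchanged. The noise variance falls from $d\sigma^2$ to $k\sigma^2$. However, if the gradient has norm $C$ and equal entries, any $k$-sparse update has squared error at least $(1-k/d)C^2$, however much data the client holds. Two questions follow: (1) how much error is unavoidable when only $k$ coordinates are noisy, and (2) can few noisy coordinates improve robustness without this loss of signal?

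We answer both for mechanisms that may use a public seed. Our construction rounds every coordinate to a public random grid, so that private randomness matters mainly for coordinates nearly halfway between grid points. With $C,\sigma,\rho$ as in the abstract, the contributions are as follows.

(1) **An optimal error, including its constant.** When $\rho\ll k/d\ll1$ and $\sigma^2d^2/k\ll C^2$, the optimal error is $(1+o(1))\sigma^2d^2/(6k)$. It is attained by an unbiased update with no selection step. Without the condition $k/d\ll1$, our bounds differ by a factor of at most $4/3+o(1)$ (Corollary 1).

(2) **A limit on variance reduction.** As $\rho\to0$, every mechanism with error $o(C^2)$ has variance at least $(1-o(1))d\sigma^2$ given the seed (Theorem 3). An accurate mechanism can concentrate its noise but cannot reduce the total.

(3) **A tight rate under approximate DP.** Suppose that clipping is coordinate-wise and that two runs disagree on more than $k$ coordinates with probability at most $\delta$. The optimal error is then $\Theta(C^2\min\{1,d^2\ln(1/\delta)/(kn^2\epsilon^2)\})$ for $n$ records. This requires $\epsilon\le1$, $\delta\le\min\{n^{-2},e^{-4}\}$, and $k,n\epsilon\gtrsim\ln(1/\delta)$ (Theorem 4).

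(4) **A separation in robustness.** In the regime of (1), with equal benign data and fixed numbers of benign and malicious clients, a shared seed lowers the one-round attack bias from $\Omega(\sigma\sqrt d)$ to $O(\sigma\sqrt k)$ among protocols with error $O(\sigma^2d^2/k)$ (Theorems 5 and 6).

Section 2 reviews related work and Section 3 collects background. Section 4 states the problem, Section 5 gives the method, and Section 6 contains the proofs. Section 7 evaluates the bounds and Section 8 concludes.

## 2 Related Work

**Privacy with little noise.** Canonne, Su and Vadhan [3] used rounding to save random bits in private summation. The closest work to ours is by Ghentiyala [4], who adds noise and rounds to a shifted grid so that only $k$ coordinates need noise in expectation. In our normalization, its squared error is $\tilde O(\sigma^2d^3/k^2)$, and no lower bound is given. Kalinin and Pagh [5] also combine Gaussian noise with a public dither. Rounding after adding noise is private for every fixed shift. Our improvement uses the randomness of the shift, although the shift is published. Ghentiyala et al. [6] obtain optimal pure-DP error with $O(\log d)$ random bits. Bits and noisy coordinates are different resources, since one bit can move every coordinate.

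Our sampler is a discrete Gaussian [7] with a real center and a spacing larger than its scale. Measuring privacy jointly with a public seed follows work on compressing private mechanisms [8]. Using shared rounding to make independent runs agree comes from replicable learning [9].

**Lower bounds for private estimation.** We build on fingerprinting [10], with the Beta prior of [11] and the group-privacy reduction of [12]. Bessel's inequality is used as in [13]. The known bounds for mean estimation give error of order $d\sigma^2$ and do not depend on $k$. Our new step applies a bounded function to the error of each coordinate, so that a coordinate contributes only through its probability of being random.

**Privacy together with robustness.** Guerraoui et al. [2] identified a dimension-dependent conflict for standard aggregators. Allouah et al. [14] obtained nearly tight training error for strongly convex losses using momentum and spectral aggregation. The coordinate-wise median is analyzed in [15], and limits of aggregation without history in [16]. A term of the order found in Theorem 6 also appears in lower bounds on the empirical sensitivity of Gaussian mean estimators [17]. Theorem 6 concerns bias and allows arbitrary private client mechanisms.

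None of these works determines the optimal error at a prescribed noise dimension.

## 3 Theoretical Foundations

Write $P_D$ for the law of what the server observes on dataset $D$, and put $L=\ln(1/\delta)$.

### 3.1 Differential privacy

**Definition 1.** A mechanism is $(\epsilon,\delta)$-DP if $P_D(O)\le e^\epsilon P_{D'}(O)+\delta$ for all events $O$ and all adjacent $D,D'$.

For datasets joined by $q$ adjacency steps, the inequality holds with parameters $(q\epsilon,qe^{q\epsilon}\delta)$, by induction on $q$.

### 3.2 Rényi differential privacy

**Definition 2.** A mechanism is $(\alpha,\rho)$-RDP if $\frac1{\alpha-1}\ln\mathbb E_{P_D}(dP_D/dP_{D'})^{\alpha-1}\le\rho$ for all adjacent $D,D'$.

**Lemma 1** ([18]). At a fixed order $\alpha$, RDP parameters add under adaptive composition. Moreover, $(\alpha,\rho)$-RDP implies $(\rho+L/(\alpha-1),\delta)$-DP.

## 4 Problem Statement

### 4.1 System model

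There are $m$ clients with $n$ records each. In one round, a client's data is a list $D=(g_1,\dots,g_n)$ of clipped gradients with mean $\bar g(D)$. We consider two clipping sets:

- the *ball* $\{\|g\|_2\le C\}$, for which we put $\Lambda=d$;
- the *cube* $[-C/\sqrt d,C/\sqrt d]^d$, for which we put $\Lambda=1$.

In both cases each squared entry is at most $\Lambda C^2/d$. Two datasets are adjacent if one arises from the other by replacing a record with $0$. Our lower bounds therefore also hold for arbitrary replacement, and our upper bounds do so with $2C$ in place of $C$.

A mechanism $M$ uses $D$, a public seed $\omega$ independent of $D$, and private coins to produce $Y\in\mathbb R^d$. It may depend on the records in any way.

**Definition 3.** Let $Y,Y'$ be two runs with the same data and seed and independent private coins. The noise dimension, benign variance and error are
$$K(M)=\sup_D\mathbb E\|Y-Y'\|_0,\quad V(M)=\sup_D\tfrac12\mathbb E\|Y-Y'\|_2^2,\quad \mathrm{Err}(M)=\sup_D\mathbb E\|Y-\bar g(D)\|_2^2 .$$

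Since $V$ is an expected conditional variance, $V\le\mathrm{Err}$. One step of the selective update in [1] always satisfies $\|Y-Y'\|_0\le2k$.

**Table 1** Summary of symbols

| Symbol | Description |
|---|---|
| $\sigma^2=C^2/(n^2\rho)$ | Variance of the $(2,\rho)$-RDP Gaussian mechanism |
| $\chi=e^\rho-1$ | Bound on the $\chi^2$-divergence under $(2,\rho)$-RDP |
| $\sigma_*^2=C^2/(n^2\chi)$ | Scale in the lower bounds; $\sigma_*/\sigma\to1$ as $\rho\to0$ |
| $s,\ b,\ \theta=k/d$ | Noise scale, grid spacing and noisy fraction |
| $f,\ \kappa=\frac{2(m-f)}{m-2f}$ | Number of malicious clients and median constant |

### 4.2 Threat model

As in [1], the server is honest but curious. It draws each seed honestly, after fixing the current model. Privacy refers to the joint law of $(\omega,Y)$, so the server sees the seed but does not choose it adversarially.

A fixed, unknown set of $f<m/2$ clients is malicious. They may see the seed and all benign updates before sending arbitrary vectors.

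### 4.3 Design goals

We seek the quantity
$$\mathrm{Err}^*(k)=\inf\{\mathrm{Err}(M): M\text{ is }(2,\rho)\text{-RDP and }K(M)\le k\},\qquad 0<k\le d,$$
together with a mechanism that attains it and an aggregator whose bias under attack depends on $k$ rather than $d$.

## 5 Method

### 5.1 Lattice perturbation update (LPU)

> **Algorithm 1** LPU
>
> **Input:** $x=\bar g(D)$, scale $s>0$, real parameter $0<k\le d/4$.
>
> 1. Set $\theta=k/d$ and $b=s\sqrt{2/\theta}$.
> 2. Read independent offsets $\omega_1,\dots,\omega_d$, uniform on $[0,b)$, from the public seed.
> 3. Independently for each $j$, draw $Y_j\in\omega_j+b\mathbb Z$ with probability $p_{x_j}(y)\propto\exp(-(y-x_j)^2/(2s^2))$.
>
> **Output:** $Y$.

Adding Gaussian noise and then rounding randomizes a zone of width about $s$ around each midpoint of the grid. For LPU the zone has width about $s^2/b$. A coordinate inside this narrower zone leaks more, but the random offset rarely places it there. The two effects cancel to leading order.

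### 5.2 Aggregation and overall procedure

In round $t$, the server publishes $w^t$ and then a fresh seed common to all clients. Each benign client applies LPU to its mean clipped gradient. The server computes a coordinate-wise median $\hat Y$ of the $m$ messages and sets $w^{t+1}=w^t-\eta\hat Y$.

## 6 Theoretical Analysis

Each subsection gives a derivation and then states the theorem that it establishes.

### 6.1 Accuracy analysis

**Proof of Theorem 1.** Fix a coordinate and drop its index. The variable $Y-x$ lies on a grid with uniform offset, so its law is symmetric and $\mathbb EY=x$.

Differentiating the weights gives $\partial_x\mathbb E[Y\mid\omega]=\mathrm{Var}(Y\mid\omega)/s^2$. Also, $\mathbb E[Y\mid\omega]-x$ is a smooth $b$-periodic function of $x-\omega$, so its derivative has mean zero. Hence $\mathbb E\,\mathrm{Var}(Y\mid\omega)=s^2$. The integer $W=(Y-Y')/b$ therefore satisfies
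$$\Pr[W\ne0]\le\mathbb E|W|\le\mathbb EW^2=2s^2/b^2=\theta. \tag{1}$$

Let $z$ be the grid point nearest to $x$, so that $z-x$ is uniform on $[-b/2,b/2]$. For an integer $r\neq0$, put $\Gamma_r=(z+rb-x)^2-(z-x)^2$. Then
$$p_x(z+rb)\le p_x(z+rb)/p_x(z)=e^{-\Gamma_r/(2s^2)}.$$
The variable $\Gamma_r$ is uniform on $[(r^2-|r|)b^2,(r^2+|r|)b^2]$, with density at most $1/(2b^2)$. These intervals tile $[0,\infty)$ once for each sign of $r$. Thus
$$\mathbb E(Y-x)^2\le\frac{b^2}{12}+\frac1{b^2}\int_0^\infty ye^{-y/(2s^2)}\,dy=s^2\Big(\frac1{6\theta}+2\theta\Big).$$
Now sum over coordinates. ∎

**Theorem 1 (accuracy).** For $0<k\le d/4$, LPU is unbiased and satisfies
$$K\le k,\qquad V=ds^2,\qquad \mathrm{Err}\le\frac{s^2d^2}{6k}\Big(1+\frac{12k^2}{d^2}\Big).$$

### 6.2 Privacy analysis

**Lemma 2.** If $\theta\le1/4$ and $0\le t\le1$, then $\mathbb Ee^{tW^2}\le\exp(\theta t(1+3t))$.

**Proof.** With $N$ the normalizing constant of $p_x$,
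$$p_x(y)\,p_x(y+rb)=N^{-2}e^{-r^2/(2\theta)}e^{-(y+rb/2-x)^2/s^2}.$$
The sum of the last factor over the grid depends on $r$ only through its parity. So $\Pr[W=r]$ equals $\Pr[W=0]e^{-r^2/(2\theta)}$ for even $r$, and $\Pr[W=1]e^{-(r^2-1)/(2\theta)}$ for odd $r$.

By (1) and symmetry, $\Pr[W=1]\le\theta/2$. For $r\neq0$ and $y=1/(4\theta)\ge1$, we have $e^{-2r^2y}\le e^{-2r^2}/y$. Both parities therefore give $\Pr[W=r]\le4\theta e^{-2r^2}$ for $r\ne0$. It follows that
$$\mathbb E[W^4e^{W^2}]\le8\theta\sum_{r\ge1}r^4e^{-r^2}\le6\theta.$$
The inequality $e^u\le1+u+u^2e^u/2$ for $u\ge0$ now gives $\mathbb Ee^{tW^2}\le1+\theta t+3\theta t^2$. ∎

**Proof of Theorem 2.** Let adjacent datasets have means $x,x'$. Put $\Delta=x-x'$, $\lambda=\alpha-1\ge1$ and $\rho_s=C^2/(ns)^2$. If $Y'_j\sim p_{x_j}$, then
$$\frac{p_{x_j}(y)}{p_{x'_j}(y)}=\mathbb E\big[e^{(y-Y_j')\Delta_j/s^2}\mid\omega\big].$$
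Jensen's inequality, the symmetry of $W$ and $\cosh u\le e^{u^2/2}$ give
$$\mathbb E\Big(\frac{p_{x_j}(Y_j)}{p_{x'_j}(Y_j)}\Big)^{\lambda}\le\mathbb Ee^{\lambda b\Delta_jW/s^2}\le\mathbb Ee^{t_jW^2},\qquad t_j=\frac{\lambda^2\Delta_j^2}{\theta s^2}\le t:=\frac{\lambda^2\Lambda\rho_s}{k}.$$
The pairs $(\omega_j,Y_j)$ are independent, and $\sum_j\theta t_j\le\lambda^2\rho_s$. If $t\le1$, Lemma 2 therefore bounds the RDP parameter by $\lambda(1+3t)\rho_s$.

For (a), take $\lambda=1$. Then $\rho_s=\rho/(1+3\Lambda\rho/k)$ and $t\le\min\{1/3,\Lambda\rho/k\}$.

For (b), take $\lambda=2L/\epsilon$. Then $\rho_s=\epsilon^2/(16LT)$ and $t=\Lambda L/(4Tk)\le1$. Lemma 1 gives a total privacy parameter of at most $4T\lambda\rho_s+L/\lambda=\epsilon$. ∎

**Theorem 2 (privacy).** Let $0<k\le d/4$.

(a) With $s^2=\sigma^2(1+3\Lambda\rho/k)$, LPU is $(2,\rho)$-RDP.

(b) If $\epsilon\le2L$ and $4Tk\ge\Lambda L$, then $T$ adaptive rounds with $s=4C\sqrt{TL}/(n\epsilon)$ are $(\epsilon,\delta)$-DP.

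### 6.3 Lower bound analysis

Fix $h>0$ and put $\gamma=h/(h+1)$. Draw independent $\mu_j$ with $(1+\mu_j)/2\sim\mathrm{Beta}(h/2,h/2)$. Given $\mu$, draw independent signs $X_{aj}$ with mean $\mu_j$, for $a\le n$ and $j\le d$. The records $g_a=CX_a/\sqrt d$ lie in both clipping sets.

Run any mechanism with finite error on these records, and put
$$\tilde Y=\frac{n\sqrt d}{C}\,Y,\qquad \xi=\tilde Y-\sum_aX_a,\qquad v=\frac{n^2\,\mathrm{Err}}{C^2}.$$
Then $\mathbb E\|\xi\|_2^2\le dv$. For a function $\psi:\mathbb R\to\mathbb R$, define
$$\phi_{aj}(Y)=\psi\Big(\tilde Y_j-\sum_{a'\ne a}X_{a'j}\Big),\qquad Z_a=\sum_j(X_{aj}-\mu_j)\phi_{aj}(Y),\qquad S=\frac1n\sum_a\mathbb EZ_a .$$
The function $\phi_{aj}$ does not involve $X_a$. We show that accuracy makes $S$ large, while privacy and a small noise dimension make it small.

**Lemma 3.** (a) Some $\psi$ with values in $[-\frac12,\frac12]$ gives
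$$\frac Sd\ge\frac{\gamma^{3/2}}{\sqrt{12v+4}}-\frac{\sqrt h}{2n}.$$
(b) If $\mathrm{Err}>0$, then $\psi(t)=t$ and $h=(C^2/\mathrm{Err})^{1/3}$ give $S/d\ge1-2(\mathrm{Err}/C^2)^{1/3}$.

**Proof.** Write $\psi^\pm(t)=\frac12(\psi(t+1)\pm\psi(t-1))$ and $\bar X_j=\frac1n\sum_aX_{aj}$. Then $\phi_{aj}(Y)=\psi^+(\xi_j)+X_{aj}\psi^-(\xi_j)$, so
$$\frac1n\sum_aZ_a=\sum_j\Big[(1-\mu_j\bar X_j)\psi^-(\xi_j)+(\bar X_j-\mu_j)\psi^+(\xi_j)\Big].$$
Given $X$, the output is independent of $\mu$, and $\mathbb E[\mu_j\mid X]=\zeta\bar X_j$ with $\zeta=n/(n+h)$. Hence
$$S=\sum_j\mathbb E\Big[(1-\zeta\bar X_j^2)\psi^-(\xi_j)+(1-\zeta)\bar X_j\psi^+(\xi_j)\Big]. \tag{2}$$
From $\mathbb E\mu_j^2=1/(h+1)$ we get $\mathbb E\bar X_j^2=(n+h)/(n(h+1))$. Thus the weight $1-\zeta\bar X_j^2$ lies in $[0,1]$ and has mean $\gamma$, and
$$(1-\zeta)(\mathbb E\bar X_j^2)^{1/2}\le\sqrt h/n. \tag{3}$$

For (a), let $\psi$ be odd with $\psi'(t)=\frac3{4R}(1-t^2/R^2)_+$. Then $|\psi|\le\frac12$ and
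$$\psi^-(t)=\frac12\int_{-1}^1\psi'(t+u)\,du\ge\frac3{4R}\Big(1-\frac{t^2+1/3}{R^2}\Big).$$
By (2) and (3),
$$\frac Sd\ge\frac3{4R}\Big(\gamma-\frac{v+1/3}{R^2}\Big)-\frac{\sqrt h}{2n}.$$
Take $R^2=(3v+1)/\gamma$.

For (b), we have $\psi^-=1$ and $\psi^+(t)=t$. Equations (2) and (3) and Cauchy–Schwarz give $S/d\ge\gamma-\sqrt{h\,\mathrm{Err}}/C$. Finally, use $\gamma\ge1-1/h$. ∎

**Proof of Theorem 3.** Fix $a$, and condition on $\mu$ and the other records. Let $Q$ be the law of $(\omega,Y)$ when record $a$ is zeroed. Let $r_x$ be the density, with respect to $Q$, of the law when $X_a=x$. Privacy gives $\mathbb E_Q(r_x-1)^2\le\chi$. Since the law of the seed does not depend on the data, $\mathbb E_Q[r_x\mid\omega]=1$.

Put $u_j=\mathbb E_x[(x_j-\mu_j)r_x]$, where $x$ has the law of $X_a$. Then $\mathbb E_Q[u_j\mid\omega]=0$. The functions $x_j-\mu_j$ are centered and orthogonal, with norm at most one. Bessel's inequality gives $\sum_ju_j^2\le\mathbb E_x(r_x-1)^2$, so $\sum_j\mathbb E_Qu_j^2\le\chi$. By Cauchy–Schwarz,
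$$\mathbb EZ_a=\sum_j\mathbb E_Q\big[u_j\big(\phi_{aj}-\mathbb E_Q[\phi_{aj}\mid\omega]\big)\big]\le\Big(\frac\chi2\sum_j\mathbb E\big(\phi_{aj}(Y)-\phi_{aj}(Y')\big)^2\Big)^{1/2}, \tag{4}$$
where $Y,Y'$ on the right are two runs on the zeroed dataset with a common seed.

For the function of Lemma 3(a), each squared difference is at most $\mathbf 1[Y_j\ne Y'_j]$. Hence $S\le\sqrt{\chi k/2}$. Put $A=\sigma_*^2d^2/k$. Combining the two bounds on $S$ and rearranging gives
$$\mathrm{Err}+\frac{C^2}{3n^2}\ge\frac{\gamma^3}6\Big(\frac1{\sqrt A}+\frac{\sqrt{h/2}}C\Big)^{-2}.$$
The choices $h=2(C^2/A)^{1/3}$ and $h=2$ give the two terms in (5).

For $\psi(t)=t$, inequality (4) gives $S\le\sqrt{dV}/\sigma_*$. Privacy forces $\mathrm{Err}>0$, so Lemma 3(b) gives (6). ∎

**Theorem 3 (lower bounds).** For either clipping set, let $M$ be $(2,\rho)$-RDP with finite error and $K(M)\le k$. With $A=\sigma_*^2d^2/k$,
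$$\mathrm{Err}(M)+\frac{C^2}{3n^2}\ge\max\Big\{\frac A6\Big(1+(A/C^2)^{1/3}\Big)^{-5},\ \frac{\min\{A,C^2\}}{81}\Big\}, \tag{5}$$
$$\sqrt{V(M)}\ge\sigma_*\sqrt d\,\Big(1-2\big(\mathrm{Err}(M)/C^2\big)^{1/3}\Big). \tag{6}$$

For example, reducing the variance to $d\sigma_*^2/4$ forces error at least $C^2/64$, whatever selection rule is used.

**Corollary 1 (optimal error).** Consider any sequence of parameters with $\rho\to0$, $\Lambda\rho/k\to0$ and $\sigma^2d^2/(kC^2)\to0$. Then
$$1-o(1)\le\frac{\mathrm{Err}^*(k)}{d\sigma^2\max\{1,d/(6k)\}}\le\frac43+o(1).$$
If also $k/d\to0$, then $\mathrm{Err}^*(k)=(1+o(1))\,\sigma^2d^2/(6k)$.

**Proof.** Here $\sigma_*\sim\sigma$, and $C^2/(3n^2)=\rho\sigma^2/3$ is negligible. So (5) gives the lower bound $(1-o(1))\sigma^2d^2/(6k)$. If $\mathrm{Err}\le d\sigma^2$, then $\mathrm{Err}=o(C^2)$, and (6) gives $\mathrm{Err}\ge V\ge(1-o(1))d\sigma^2$. For the upper bounds, apply Theorems 1 and 2(a) with parameter $\min\{k,d/6\}$. ∎

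### 6.4 Approximate privacy analysis

**Proof of Theorem 4.** Assume that $\mathrm{Err}(M)$ is finite. Let $q=\lfloor L/(4\epsilon)\rfloor\ge L/(8\epsilon)$ and $n'=\lfloor n/q\rfloor$. Define $M'$ on $n'$ records as follows: repeat each record $q$ times, pad with zeros, run $M$, and multiply by $n/(qn')\le2$. Then $\mathrm{Err}(M')\le4\,\mathrm{Err}(M)$, and $M'$ is $(L/4,q\delta^{3/4})$-DP.

Apply Lemma 3(a) to $M'$ with $h=2$. Condition on $\mu$ and all records except $a$. Let $Y'$ be a run with the same seed on the dataset in which record $a$ is zeroed, and put
$$\hat Z=\sum_j(X_{aj}-\mu_j)\big(\phi_{aj}(Y)-\phi_{aj}(Y')\big).$$
Since $Y'$ is independent of $X_a$, we have $\mathbb E\hat Z=\mathbb EZ_a$. Also $|\hat Z|\le2d$.

Suppose first that $Y$ too is computed on the zeroed dataset. Then $(Y,Y')$ is independent of $X_a$. Except with probability $\delta$, at most $k$ summands are nonzero, and each has range of length at most 2. Hoeffding's inequality gives $\Pr[\hat Z>\sqrt{2kL}]\le2\delta$.

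For each value of $X_a$, this event is a randomized function of $(\omega,Y)$. On the true dataset its probability is therefore at most $(2+q)\delta^{3/4}\le3q/n\le3/n'$. Hence $S\le\sqrt{2kL}+6d/n'$. With $v=n'^2\mathrm{Err}(M')/C^2$, Lemma 3(a) gives
$$\frac{(2/3)^{3/2}}{\sqrt{12v+4}}\le\frac{\sqrt{2kL}}d+\frac7{n'} .$$
Both $d^2/(kL)$ and $n'$ are at least $c_1$. For large $c_1$ it follows that $v\ge c\min\{d^2/(kL),n'^2\}$, with $c>0$ absolute. Since $n'\le8n\epsilon/L$, the lower bound follows.

For the upper bound, run LPU with parameter $k/8$. Theorem 2(b) applies with $T=\Lambda=1$, because $k\ge2L$. The count $\|Y-Y'\|_0$ is a sum of independent indicators with mean at most $k/8$. It exceeds $k$ with probability at most $e^{(e-1)k/8-k}\le\delta$. Theorem 1 gives error at most $26C^2d^2L/(kn^2\epsilon^2)$. The constant output $0$ has error at most $C^2$. ∎

**Theorem 4 (approximate DP).** There are absolute constants $c_0,c_1>0$ with the following property. Let $0<\epsilon\le1$, $\delta\le\min\{n^{-2},e^{-4}\}$, $\min\{d,n\epsilon\}\ge c_1L$ and $1\le k\le d$. If $M$ is $(\epsilon,\delta)$-DP and $\Pr[\|Y-Y'\|_0>k]\le\delta$ for every dataset, then
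$$\mathrm{Err}(M)\ge c_0C^2\min\Big\{1,\frac{d^2\ln(1/\delta)}{kn^2\epsilon^2}\Big\}.$$
For the cube and $k\ge2L$, this bound is attained up to an absolute constant.

### 6.5 Robustness and convergence analysis

Let $H$ be the set of benign clients, $x_i$ their mean gradients, and $\bar x$ the average of the $x_i$.

**Assumption 1 (heterogeneity).** In every round, $\frac1{|H|}\sum_{i\in H}\|x_i-\bar x\|_2^2\le G^2$.

**Assumption 2 (smoothness).** The average benign loss $F$ is $\beta$-smooth and bounded below. All per-record gradients lie in the clipping set, so $\bar x=\nabla F(w^t)$.

**Proof of Theorem 5.** For any real $c$, at least $m/2-f$ benign values $Y_{ij}$ are at least as far from $c$ as the median is. Thus
$$|\hat Y_j-c|^p\le\frac\kappa{|H|}\sum_{i\in H}|Y_{ij}-c|^p,\qquad p=1,2. \tag{7}$$
Take $p=2$ and $c=\bar x_j$. Theorem 1 then gives the second bound in (8), since $1+12\theta^2\le2$.

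For the bias, let $U$ be an additional run of LPU on $\bar x$ with the same seed. Given the seed, the family $p_x$ has monotone likelihood ratios, so it is stochastically increasing in $x$. We can therefore couple $Y_{ij}$ with a conditionally independent copy $U'_j$ of $U_j$, so that $Y_{ij}-U'_j$ is zero or has the sign of $x_{ij}-\bar x_j$. Unbiasedness and (1) give
$$\mathbb E|Y_{ij}-U_j|\le\mathbb E|Y_{ij}-U'_j|+b\,\mathbb E|W|\le|x_{ij}-\bar x_j|+b\theta .$$
Apply (7) with $p=1$ and $c=U_j$, take expectations, and take the Euclidean norm over $j$. Since $\mathbb EU=\bar x$ and $b\theta\sqrt d=s\sqrt{2k}$, the first bound in (8) follows.

For $\eta\le1/\beta$, smoothness gives, conditionally on the past,
$$\mathbb EF(w^{t+1})\le F(w^t)-\frac\eta2\|\bar x\|_2^2+\frac\eta2\|\mathbb E\hat Y-\bar x\|_2^2+\frac{\beta\eta^2}2\mathbb E\|\hat Y-\bar x\|_2^2 .$$
Insert (8) and sum over $t$. ∎

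**Theorem 5 (robustness).** Under Assumption 1, for every attack by $f<m/2$ clients, the procedure of Section 5.2 satisfies
$$\|\mathbb E\hat Y-\bar x\|_2\le\kappa\big(G+s\sqrt{2k}\big),\qquad \mathbb E\|\hat Y-\bar x\|_2^2\le\kappa\Big(G^2+\frac{s^2d^2}{3k}\Big). \tag{8}$$
If Assumption 2 also holds and $\eta\le1/\beta$, then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|_2^2\le\frac{2(F(w^0)-\inf F)}{\eta T}+\beta\eta\kappa\Big(G^2+\frac{s^2d^2}{3k}\Big)+\kappa^2\big(G+s\sqrt{2k}\big)^2 .$$

For fixed $s$ and $\eta\asymp T^{-1/2}$, only the last term persists, and it contains no loss from discarded coordinates. The persistent term in [1, Theorem 4] includes a multiple of $1-k/d$ even without noise. That theorem also allows local steps and client sampling, which we do not treat.

### 6.6 Necessity of the seed

Now suppose that there is no public seed. The clients run independent $(2,\rho)$-RDP mechanisms with arbitrary messages $Y_1,\dots,Y_m$, and the server computes $\hat Y$ by any rule. Let all benign clients hold the same dataset $D$.

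Let $\mathcal E<\infty$ be the worst-case mean squared error of $\hat Y$ without an attack. Let $B$ be the supremum of $\|\mathbb E\hat Y-\bar g(D)\|_2$ over all $D$ and all attacks in which $f$ clients send fixed messages.

**Proof of Theorem 6.** Apply Lemma 3(b) to the attack-free map $D\mapsto\hat Y$, and condition as in the proof of Theorem 3. Now let $Q$ be the product law of the messages and the server's coins. The likelihood ratio factors over clients:
$$r_x=\prod_ir_{x,i}=1+\sum_i(r_{x,i}-1)+\tilde r_x .$$
Under $Q$, the products $\prod_{i\in I}(r_{x,i}-1)$ are orthogonal and have squared norm at most $\chi^{|I|}$. So $\tilde r_x$ is centered, and for $m\chi\le1$,
$$\mathbb E_Q\tilde r_x^2\le(1+\chi)^m-1-m\chi\le(m\chi)^2.$$

Let $v_i$ be the trace of the covariance of $\mathbb E_Q[\hat Y\mid Y_i]$. The term $r_{x,i}-1$ depends only on $Y_i$. Applying Bessel's inequality and Cauchy–Schwarz to each term, as in (4), gives
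$$\mathbb EZ_a\le\frac{n\sqrt d}C\Big(\sqrt\chi\sum_i\sqrt{v_i}+m\chi\sqrt{\mathcal E}\Big).$$

For any set $I$ of $f$ clients, conditioning on $(Y_i)_{i\in I}$ has the same effect as an attack that sends those messages. The centered projections onto single messages are orthogonal, so
$$\sum_{i\in I}v_i\le\mathbb E_Q\big\|\mathbb E_Q[\hat Y\mid (Y_i)_{i\in I}]-\bar g\big\|_2^2\le B^2,$$
where $\bar g$ is the mean of the zeroed dataset. Averaging over $I$ gives $\sum_iv_i\le mB^2/f$, and hence $\sum_i\sqrt{v_i}\le mB/\sqrt f$. Therefore
$$S\le\frac{m\sqrt d}{\sigma_*}\Big(\frac B{\sqrt f}+\sqrt{\chi\mathcal E}\Big).$$
Compare this with Lemma 3(b). ∎

**Theorem 6 (bias without a seed).** If $f\ge1$ and $m\chi\le1$, every such protocol satisfies
$$B\ge\frac{\sigma_*\sqrt{fd}}m\Big(1-2(\mathcal E/C^2)^{1/3}\Big)-\sqrt{f\chi\mathcal E}.$$

To compare the two settings, fix $m$ and $1\le f<m/2$. Let $k\le d/4$, $\rho d/k\to0$ and $\sigma^2d^2/(kC^2)\to0$. By Theorems 2(a) and 5 with $G=0$, LPU with the median has error $O(\sigma^2d^2/k)$ and bias at most $(1+o(1))\kappa\sigma\sqrt{2k}$. By Theorem 6, every seedless protocol with error $O(\sigma^2d^2/k)$ has bias at least $(1-o(1))\sigma\sqrt{fd}/m$.

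## 7 Evaluation of the Bounds

Table 2 evaluates our formulas in the limit of Corollary 1. The baseline follows the approach of [4, 5]: it adds $\mathcal N(0,\sigma^2I)$ and rounds to a uniformly shifted grid of spacing $b$. Two runs then disagree in a coordinate with probability at most $2\sigma/(\sqrt\pi b)$, which is asymptotically exact for large $b/\sigma$. Setting this equal to $\theta$ gives error $d(\sigma^2+b^2/12)=d\sigma^2(1+1/(3\pi\theta^2))$.

**Table 2** Error divided by the dense Gaussian error $d\sigma^2$ (rounded)

| $k/d$ | Lower bound, any mechanism | Upper bound, LPU | Add noise, then round |
|---|---|---|---|
| 1/4 | 1 | 1.17 | 2.70 |
| 1/6 | 1 | 1.33 | 4.82 |
| 1/10 | 1.67 | 1.87 | 11.6 |
| 1/100 | 16.67 | 16.69 | 1,062 |
| 1/1000 | 166.667 | 166.669 | 106,104 |

## 8 Conclusion

In the regime of Corollary 1, confining privacy noise to $k\ll d$ coordinates multiplies the optimal squared error by $(1+o(1))\,d/(6k)$. An accurate update cannot have substantially less total variance than the dense Gaussian one. With a shared seed and benign clients that hold equal data, the median still limits the attack bias to $O(\kappa\sigma\sqrt k)$.

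The constant $1/6$ is proved for order-two RDP with zero-out adjacency. For the ball, matching the lower bound requires a small per-round budget, $\rho\lesssim k/d$. The privacy of LPU relies on an honestly drawn seed. Our optimality statements concern a single round, and we do not claim that Theorem 5 gives the best training error at a fixed total privacy budget.
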